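\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\Var}[1]{\mathrm{Var}[#1]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rset}{\mathcal{R}}

\begin{document}
\title{A Short Proof of the Average Age Formula for Dynamo-Style Replicated Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quorum-based storage system sends each update to $n$ nodes, commits it after $w$ acknowledgements, and answers a read from $r$ nodes. Zhong, Yates and Soljanin found the average age of the content read from such a system when write delays are i.i.d., reads and acknowledgements are instantaneous, and each commit cancels the unfinished writes and starts the next update. We give a shorter proof of their theorem, for all quorum sizes and all positive write delays whose commit time has a finite second moment. The proof cuts the area under the age curve at every commit, whether or not the update reached the reader. Each piece is a triangle plus a parallelogram with independent base and width, so its mean follows from one geometric series. No moments of random sums are needed, and strict and non-strict quorums are handled together. For shifted exponential delays, the same calculation gives an exact closed form.
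\end{abstract}

\section{Introduction}
Replicated databases such as Dynamo \cite{Dynamo} avoid waiting for their slowest servers by using quorums. A write is complete once $w$ of the $n$ nodes hold it, and a read consults $r$ nodes. If $w+r>n$, the quorums are \emph{strict}: the two sets of nodes must meet, and a read sees every completed write. Smaller quorums respond sooner but may return old data \cite{Bailis}.

For time-sensitive content, both effects are captured by the age of information \cite{Kaul}, the time elapsed since the returned version was generated. The main theorem of Zhong, Yates and Soljanin \cite[Theorem~1]{ZYS} expresses the average age in terms of the order statistics of the write delays. Their proof follows the age from one update that reaches the reader to the next. Such a cycle contains a geometric number of writes, and its area is quadratic in its length. The proof therefore needs two moments of the geometric count, the variance of a random sum, the independence of the count from the summands, and the mean delay conditioned on delivery, which is computed for strict and non-strict quorums in turn.

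In this work, we prove the same theorem, in the same model, without any of these steps. We look at a single write. The age inherited from earlier writes enters the area of this write \emph{linearly}, and is independent of it. Only the mean of the inherited age is needed, and that mean is a geometric series. The proof consists of this observation, a count of subsets, and the ergodic theorem. The formula belongs to \cite{ZYS}; our contribution is the argument.

\section{System Model and Metric}\label{sec:model}

\subsection{Staleness in Dynamo-style Systems}
We use the model of \cite{ZYS}. Fix $1\le w,r\le n$. Update $j$ is time-stamped and sent to all nodes at time $T_{j-1}$, where $T_0=0$. Its write delay to node $i$ is $X_{ij}>0$, and the delays are i.i.d.\ over $i$ and $j$. Rank the nodes by their delays, breaking any ties uniformly at random, independently for each update. The nodes of ranks $1,\dots,w$ store the update as it arrives. With $Y_j$ denoting the $w$-th smallest delay, the update commits at time
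\[
T_j=T_{j-1}+Y_j .
\]
At that instant the other writes are canceled and update $j+1$ starts. We call $[T_{j-1},T_j)$ \emph{write interval} $j$, and we assume $\E{Y_j^2}<\infty$. This covers the shifted exponential $(\lambda,c)$ delays of \cite{ZYS}, for which $\Pr\{X_{ij}>x\}=e^{-\lambda(x-c)}$, $x\ge c$.

A client instantly reads the freshest version held by a set $\rset$ of $r$ nodes. If that version has time stamp $u(t)$ at time $t$, the age is $\Delta(t)=t-u(t)$. The metric is
\begin{equation}\label{eq:metric}
\Delta_{(w,r)}=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt .
\end{equation}
We keep $\rset$ fixed. The limit will be the same for every $\rset$, so it also holds for a randomly chosen read quorum.

An update \emph{hits} if some node of $\rset$ stores it, and \emph{misses} otherwise. Hits occur independently with positive probability, and the initial contents affect $\Delta(t)$ only until the first hit. They do not affect \eqref{eq:metric}, so we may let the system run from the infinite past, with $j\in\mathbb Z$.

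The closest earlier work is as follows. Our way of cutting the area appears in \cite[Sec.~III-B]{Multicast} for a source that waits for all nodes, so that every update hits. For updates that can miss, that paper and \cite{Priority} turn to cycles and random sums, as does \cite{ZYS}. Kesidis, Konstantopoulos and Zazanis \cite[Prop.~3.1 and Cor.~3.1]{KKZ1} split the age of a preemptive server into the same two parts as we do, and obtained the expression \eqref{eq:general} below; see also \cite{KKZ2} and \cite[Theorem~6]{Soysal}. Those explicit formulas assume that service times are independent of interarrival times. This fails here, since the same delays determine both. Their derivations also run over cycles between deliveries. In particular, \cite{KKZ1} conditions on the number of preemptions in a cycle and uses its first two moments. Finally, tracking the age at the start of each round is familiar from scheduling with fixed-length frames \cite{Kadota}.

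\subsection{Order Statistics}
Consider one update and drop the index $j$. Write $X_{1:n}\le\dots\le X_{n:n}$ for its sorted delays, so that $Y=X_{w:n}$. Let $K$ be the smallest rank of a node in $\rset$, and set
\[
F=\ind{K>w},\qquad D=X_{\min(K,w):n}.
\]
Thus $F$ indicates a miss, and $D$ is the time until the update either reaches $\rset$ or is canceled. Let $q=\E{F}$. We use the convention $\binom ab=0$ for $b>a$.

\begin{lemma}\label{lem:rank}
The miss probability is $q=\binom{n-w}{r}/\binom nr<1$, and
\[
\E{D}=\sum_{i=1}^{w}\E{X_{i:n}}\frac{\binom{n-i}{r-1}}{\binom nr}+q\,\E{Y}.
\]
\end{lemma}
\begin{proof}
By symmetry among the nodes, the ranks of $\rset$ form a uniformly random $r$-subset of $\{1,\dots,n\}$, independent of the sorted delays. Exactly $\binom{n-i}{r-1}$ subsets have minimum $i$, and exactly $\binom{n-w}{r}$ have minimum greater than $w$. Now average $F$ and $D$ over $K$.
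\end{proof}

\section{Age Analysis}\label{sec:analysis}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.58,yscale=0.36,font=\small]
\fill[gray!20] (0,0)--(4,4)--(4,0)--cycle;
\fill[gray!20] (4,0)--(7,3)--(7,0)--cycle;
\fill[gray!20] (7,0)--(11,4)--(11,0)--cycle;
\fill[gray!55] (0,0)--(0,3)--(2,5)--(2,2)--cycle;
\fill[gray!55] (4,0)--(4,4)--(7,7)--(7,3)--cycle;
\fill[gray!55] (7,0)--(7,7)--(8.5,8.5)--(8.5,1.5)--cycle;
\draw[->] (0,0)--(11.7,0) node[right]{$t$};
\draw[->] (0,0)--(0,9) node[above]{$\Delta(t)$};
\draw[dashed] (4,0)--(4,4) (7,0)--(7,7) (11,0)--(11,4);
\draw[very thick] (0,3)--(2,5)--(2,2)--(8.5,8.5)--(8.5,1.5)--(11,4);
\node[below] at (0,0){$T_0$};
\node[below] at (4,0){$T_1$};
\node[below] at (7,0){$T_2$};
\node[below] at (11,0){$T_3$};
\node at (1,2.5){\scriptsize $B_1D_1$};
\node at (5.5,3.5){\scriptsize $B_2D_2$};
\node at (7.75,4.3){\scriptsize $B_3D_3$};
\node at (2.8,1){\scriptsize $Y_1^2/2$};
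\end{tikzpicture}
\caption{Updates 1 and 3 hit, and update 2 misses. In either case, a write interval contributes one triangle and one parallelogram.}
\label{fig:area}
\end{figure}

Let $B_j=\Delta(T_{j-1})$ be the age at the start of write interval $j$, and let $A_j$ be the area under $\Delta(t)$ over that interval; see Fig.~\ref{fig:area}.

\begin{lemma}\label{lem:area}
The mean area of a write interval is
\[
\E{A}=\frac{\E{Y^2}}{2}+\frac{\E{Y}\,\E{D}}{1-q}.
\]
\end{lemma}
\begin{proof}
At time $T_{j-1}+s$, where $0\le s<Y_j$, the age is $B_j+s$ if $s<D_j$, and $s$ otherwise. Hence
\begin{equation}\label{eq:area}
A_j=\tfrac12Y_j^2+B_jD_j .
\end{equation}
The age $B_j$ reaches back to the start of the last update that hit. It includes an earlier interval exactly when all the updates in between missed, so
\begin{equation}\label{eq:series}
B_j=Y_{j-1}+F_{j-1}Y_{j-2}+F_{j-1}F_{j-2}Y_{j-3}+\cdots .
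\end{equation}
The terms are nonnegative, and the factors in each term come from different updates. Therefore
\[
\E{B_j}=\E{Y}\,(1+q+q^2+\cdots)=\frac{\E{Y}}{1-q}.
\]
Since $B_j$ depends only on updates before $j$, it is independent of $D_j$. Take expectations in \eqref{eq:area}.
\end{proof}

To pass to time averages, we use Birkhoff's ergodic theorem for an i.i.d.\ sequence $(\xi_j)_{j\in\mathbb Z}$ \cite[Ch.~6]{Durrett}: if $G_j=g(\xi_j,\xi_{j-1},\dots)$ for a fixed measurable $g$ and $\E{|G_1|}<\infty$, then $\frac1N\sum_{j=1}^NG_j\to\E{G_1}$ almost surely.

\begin{theorem}[{\cite[Theorem~1]{ZYS}}]\label{thm:main}
In the system of Section~\ref{sec:model}, with positive i.i.d.\ write delays and $\E{X_{w:n}^2}<\infty$, the limit \eqref{eq:metric} exists almost surely and is given as follows.
\begin{enumerate}
\item If $w+r>n$, then
\[
\Delta_{(w,r)}=\sum_{i=1}^{w}\E{X_{i:n}}\frac{\binom{n-i}{r-1}}{\binom nr}+\frac{\E{X_{w:n}^2}}{2\,\E{X_{w:n}}}.
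\]
\item If $w+r\le n$, then
\begin{align*}
\Delta_{(w,r)}&=\sum_{i=1}^{w}\E{X_{i:n}}\frac{\binom{n-i}{r-1}}{\binom nr-\binom{n-w}{r}}\\
&\quad+\frac{\binom nr+\binom{n-w}{r}}{\binom nr-\binom{n-w}{r}}\,\frac{\E{X_{w:n}}}{2}+\frac{\Var{X_{w:n}}}{2\,\E{X_{w:n}}}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\xi_j$ consist of the delays and ranks of update $j$. By \eqref{eq:area} and \eqref{eq:series}, $A_j$ is a fixed function of $\xi_j,\xi_{j-1},\dots$, and its mean is finite because $D\le Y$. Thus, almost surely, $\frac1N\sum_{j=1}^NA_j\to\E{A}$ and $T_N/N\to\E{Y}>0$. For $T_N\le\tau<T_{N+1}$, the average in \eqref{eq:metric} lies between $\sum_{j=1}^{N}A_j/T_{N+1}$ and $\sum_{j=1}^{N+1}A_j/T_N$. It therefore tends to $\E{A}/\E{Y}$, and Lemma~\ref{lem:area} gives
\begin{equation}\label{eq:general}
\Delta_{(w,r)}=\frac{\E{D}}{1-q}+\frac{\E{Y^2}}{2\,\E{Y}}.
\end{equation}
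Substituting Lemma~\ref{lem:rank}, we obtain
\[
\Delta_{(w,r)}=\sum_{i=1}^{w}\frac{\E{X_{i:n}}\binom{n-i}{r-1}}{(1-q)\binom nr}+\frac{q\,\E{Y}}{1-q}+\frac{\E{Y^2}}{2\,\E{Y}}.
\]
Part 1 is this formula with $q=0$. Part 2 is the same formula after writing $\E{Y^2}=(\E{Y})^2+\Var{Y}$ and $\frac{q}{1-q}+\frac12=\frac{1+q}{2(1-q)}$.
\end{proof}

The proof of Lemma~\ref{lem:area} uses no independence among $Y_j$, $D_j$ and $F_j$, because it never multiplies two of them from the same update. This is why no conditioning on hits or misses is required.

Equation \eqref{eq:general} also shortens the treatment of shifted exponential delays. The first corollary below is an exact counterpart of the approximations in \cite[Corollary~1]{ZYS}. The second recovers the non-strict approximation as a limit, along with the optimizer in \cite[Corollary~2]{ZYS}. Both are proved in the appendix.

\begin{corollary}\label{cor:exact}
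For shifted exponential $(\lambda,c)$ delays and all $1\le w,r\le n$,
\[
\Delta_{(w,r)}=\frac{c}{1-q}+\frac1{\lambda r}+\frac{\mu}{2}+\frac{\sigma^2}{2\mu},
\]
where
\[
\mu=c+\frac1\lambda\sum_{k=n-w+1}^{n}\frac1k,\qquad
\sigma^2=\frac1{\lambda^2}\sum_{k=n-w+1}^{n}\frac1{k^2}.
\]
\end{corollary}

\begin{corollary}\label{cor:limit}
For shifted exponential delays, fix $\lambda,c>0$ and $r$. If $n\to\infty$ and $w/n\to1-\beta$ with $0<\beta<1$, then
\[
\Delta_{(w,r)}\to\frac{c}{1-\beta^r}+\frac c2+\frac1{\lambda r}+\frac1{2\lambda}\log\frac1\beta .
\]
This limit has a unique minimizer $\beta$, determined by
\[
\beta^r=1+\lambda cr-\sqrt{(1+\lambda cr)^2-1}.
\]
\end{corollary}

\section{Evaluation}
Table~\ref{tab:age} evaluates Corollary~\ref{cor:exact} for three replicas, a size at which large-$n$ approximations do not apply. Raising $w$ helps only through the term $c/(1-q)$, which stops decreasing once the quorums are strict. For $r=1$, the non-strict choice $w=2$ gives the lowest age. For $r=2$, the lowest age is again at $w=2$, which is now strict. Thus either kind of quorum can be best in a small system.

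\begin{table}[t]
\centering
\caption{Average age for $n=3$ and $\lambda=c=1$, to three decimals.}
\label{tab:age}
\begin{tabular}{c|ccc}
 & $w=1$ & $w=2$ & $w=3$\\ \hline
$r=1$ & 4.708 & \textbf{3.515} & 3.657\\
$r=2$ & 2.708 & \textbf{2.515} & 3.157\\
$r=3$ & \textbf{2.042} & 2.348 & 2.990
\end{tabular}
\end{table}

\section{Conclusion}
We have rederived the average age of a Dynamo-style quorum system from a single write interval. The area of that interval is linear in the age it inherits, so a geometric series takes the place of the moment calculations over delivery cycles. The quorum structure enters only through the smallest rank in the read set.

Like the original theorem, the result assumes instantaneous reads and acknowledgements, and cancellation at each commit. If unfinished writes were allowed to continue, an old update could arrive during a later interval, and \eqref{eq:area} would have to be modified.

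\appendix
\subsubsection*{\bf Proof of Corollary~\ref{cor:exact}}
Put $X_{0:n}=c$. The spacings $S_i=X_{i:n}-X_{i-1:n}$ are independent exponential variables with rates $\lambda(n-i+1)$ \cite{Renyi}. Hence $Y=c+S_1+\dots+S_w$ has mean $\mu$ and variance $\sigma^2$. Moreover,
\[
D=c+\sum_{i=1}^wS_i\,\ind{K\ge i},
\]
and $K$ is independent of the spacings. Counting subsets as in Lemma~\ref{lem:rank} gives
\[
\frac{\Pr\{K\ge i\}}{n-i+1}
=\frac{\binom{n-i+1}{r}}{(n-i+1)\binom nr}
=\frac{\Pr\{K=i\}}{r}.
\]
Summing over $i\le w$ yields $\E{D}=c+(1-q)/(\lambda r)$. Substitute this into \eqref{eq:general}.

\subsubsection*{\bf Proof of Corollary~\ref{cor:limit}}
In the stated limit,
\[
q=\prod_{k=0}^{r-1}\frac{n-w-k}{n-k}\to\beta^r,\qquad
\mu\to c+\frac1\lambda\log\frac1\beta,
\]
and $\sigma^2\le w/(\lambda(n-w))^2\to0$. The first claim follows from Corollary~\ref{cor:exact}. In terms of $\omega=\beta^r$, the limit equals
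\[
\frac{c}{1-\omega}-\frac{\log\omega}{2\lambda r}
\]
plus a constant. This function is strictly convex on $(0,1)$ and tends to infinity at both ends. Its derivative vanishes when $(1-\omega)^2=2\lambda cr\,\omega$, and the stated value is the root of this equation in $(0,1)$.

\end{document}
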